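# How Much Can a Proper Score Gain from More Draws?

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized engression models are fitted with the energy score, computed from two draws per observation. We ask how much better a proper score can be if it uses $M$ draws. We measure a score by its sensitivity, the smallest penalty it imposes on a model that leads to a bad decision, relative to the scale of the score. For choosing the most probable of $k$ binary labels, the energy score has sensitivity at least of order $1/k$. We show that $M$ draws can improve this by a factor $\exp(c\sqrt M)$, until a constant is reached, and that no proper score does better, up to logarithms in the exponent. Two draws are therefore optimal up to a factor $k^{o(1)}$ among all proper scores with $o(\log^2k/\log\log k)$ draws. In contrast, $O(\log^2k)$ draws give a sensitivity free of $k$, and without exact propriety $O(\log k)$ draws suffice. The limit follows from an inequality for convex polynomials on a simplex and also applies to rankings.

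## 1 Introduction

A generative model is used through its draws, and it is often fitted through them too. Engression (Shen and Meinshausen, 2025) minimizes the energy score, a proper scoring rule with an unbiased estimate based on two draws. Shen, Guo and Bach (2026) extend it to outcomes of any type through generalized engression models (GEMs),
$$Y=h\big(g(X,\varepsilon)+\sigma(X)\odot\eta\big),$$
where $g$ is a generator, $h$ a link and $\varepsilon,\eta$ are Gaussian noises. Their ecological application has $242$ binary labels, one per species. They note that one may take more than two draws, and that any kernel score may replace the energy score.

Extra draws only reduce the Monte Carlo variance of a kernel score. They also make other proper scores available, and with many labels there is reason to want one. Suppose that the fitted model is used to name the species most likely to be found at a site. A mistake on one label can spoil this decision, while the energy score divides its attention among all $k$ labels. The score could concentrate on the labels that look best in the draws, but a model can then gain by distorting its draws. How far can a score concentrate and remain proper?

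This paper determines the answer up to logarithms in the exponent. Let $\gamma_M(\alpha)$ be the largest penalty that a normalized proper score with $M$ draws can guarantee whenever the chosen label has regret at least $\alpha$ (Section 2.2). For $k\ge6$, $M\ge2$ and $0<\alpha\le1/4$, we prove
$$
c_0\alpha^2\min\Big\{1,\frac{e^{c_0\alpha\sqrt M}}k\Big\}\ \le\ \gamma_M(\alpha)\ \le\ \frac{e^{C_0(\lambda+\alpha\sqrt{M\lambda})}}k,\qquad \lambda=\log\frac{M\log k}{\alpha}. \tag{1}
$$
Throughout, $c_0$ and $C_0$ denote positive universal constants, whose values may change between statements.

The upper bound is the main result. It covers every proper score computed from $M$ draws, whatever its form, cost or Monte Carlo variance. For fixed $\alpha$ and $\log k\le M\le\log^2k$, it shows with the lower bound that the best gain over $1/k$ is $\exp(M^{1/2+o(1)})$. The factor $k$ disappears at about $\log^2k$ draws, the square of the number needed to identify a good label.

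Section 2 defines sensitivity and reviews related work. Section 3 constructs the scores behind the lower bound in (1), Section 4 gives the upper bound, and Section 5 discusses what remains open. The appendix contains the proofs.

## 2 Background

We recall scores computed from draws and then relate them to decisions.

### 2.1 Scores computed from draws

Let $\mathcal Y$ be a finite outcome space. Scores act at each covariate value separately, so we suppress $X$ and write $P$ for the law of the model and $Q$ for the true law. An *$M$-draw score* is a function $s:\mathcal Y^M\times\mathcal Y\to\mathbb R$. Its expected and excess values are
$$S(P,Q)=\mathbb E\,s(\hat Y_1,\dots,\hat Y_M;Y),\qquad D(P,Q)=S(P,Q)-S(Q,Q),$$
where $\hat Y_i\sim P$ and $Y\sim Q$ are independent. The score is *proper* if $D\ge0$. It is *normalized* if $D(\delta_y,\delta_{y'})\le1$ for all $y,y'$, as holds for every score with values in $[0,1]$. The energy score on $\{-1,+1\}^k$ is normalized by dividing it by the diameter $2\sqrt k$.

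Proper scores of this kind are the fair scores of Ferro (2014). The closest earlier work is that of Kimpara, Frongillo and Waggoner (2023), who show that the expected losses obtainable from $M$ draws are the polynomials of degree at most $M$ in $P$. That result identifies the available scores without quantifying what a higher degree can achieve. Aznag et al. (2026) study related questions for mutual informations in peer prediction.

The weaknesses of particular scores are also known. Scheuerer and Hamill (2015) discuss the limited response of the energy score to correlations, and Rudolph et al. (2023) that of Gaussian kernel losses to high-order interactions between bits. Choosing the test function from the sample introduces bias (Bińkowski et al., 2018). In mechanism design, Dughmi et al. (2017) remove a similar bias with Bernoulli factories, which use a random and unbounded number of samples.

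### 2.2 Decisions and sensitivity

A decision problem consists of $N\ge2$ payoffs $f_1,\dots,f_N:\mathcal Y\to[0,1]$. In the *label problem*, $\mathcal Y=\{-1,+1\}^k$ and $f_a(y)=\mathbf 1\{y_a=1\}$. A decision rule $\pi$ maps $P$ to a distribution on the actions. Writing $Qf$ for the mean of $f$ under $Q$, its regret is
$$R_\pi(P,Q)=\max_aQf_a-\sum_a\pi_a(P)\,Qf_a .$$

**Definition 1 (Sensitivity).** The sensitivity of a score at level $\alpha$ is
$$\sup_\pi\ \inf\{D(P,Q):R_\pi(P,Q)\ge\alpha\}.$$
We write $\gamma_M(\alpha)$ for its supremum over all normalized proper $M$-draw scores.

This is the calibration function of surrogate risk theory (Bartlett, Jordan and McAuliffe, 2006), whose dependence on the size of a structured outcome is studied by Osokin, Bach and Lacoste-Julien (2017).

The normalization has a direct meaning in regression. Suppose that $D(\delta_y,\delta_{y'})=1$ and that the sensitivity is below $p$. For any decision rule, choose $(P,Q)$ with regret at least $\alpha$ and $D(P,Q)<p$. Let the truth be $\delta_{y'}$ on a fraction $p$ of the covariate values and $Q$ elsewhere. One model errs only on that fraction, where it predicts $\delta_y$. Another errs everywhere else, where it predicts $P$. The score prefers the second, although its average regret is at least $(1-p)\alpha$.

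**Proposition 1.** *In the label problem, the normalized energy score has sensitivity at least $\alpha^2/(3k)$.*

Without propriety, few draws remove the factor $k$. Let $\hat a$ be the action with the best average payoff on the draws, let $\pi(P)$ be its law, and set $s=1-f_{\hat a}(y)$. The sub-Gaussian maximal inequality gives
$$R_\pi(P,Q)=D(P,Q)+R_\pi(Q,Q)\le D(P,Q)+\sqrt{\log N/(2M)}.$$
Thus $2\alpha^{-2}\log N$ draws give sensitivity at least $\alpha/2$, but nothing prevents $D$ from being negative.

## 3 A proper score from many draws

We construct a score for a moderate number of actions (Section 3.1), and then bound its regret and extend it to any number of actions (Section 3.2).

### 3.1 Score and convexity

The tangent planes of a convex function of $P$ define a proper score (Savage, 1971; Gneiting and Raftery, 2007). We therefore seek a convex polynomial close to a multiple of $\max_aPf_a$. Averaging a convex function of the empirical law is not enough, because multivariate Bernstein polynomials do not preserve convexity (Sauer, 1991).

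Let $M\ge4$, $n=M-2$ and $\tau=1/(20\sqrt n)$. For a list $\mathbf y=(y_1,\dots,y_r)$ of outcomes, define
$$
Z(\mathbf y)=\frac1N\sum_{a}\prod_{i=1}^r\big(1+\tau f_a(y_i)\big),\qquad
\rho_{\mathbf y}(a)=\frac{\prod_{i}(1+\tau f_a(y_i))}{N\,Z(\mathbf y)},
$$
and the kernel $\kappa_{\mathbf y}(v,v')=\sum_a\rho_{\mathbf y}(a)f_a(v)f_a(v')$. The weights $\rho_{\mathbf y}$ are the multiplicative weights of Cesa-Bianchi, Mansour and Stoltz (2007). Set
$$
\phi(y_{1:M})=\log Z(y_{1:n})+2\log Z(y_{1:n+1})+\frac18\sum_{j\ge1}8^{-j}\kappa_{y_{1:n}}(y_{n+1},y_{n+2})^j. \tag{2}
$$
The first two terms are soft maxima of the empirical payoffs. The last evaluates two draws with a kernel learned from the others, and it restores convexity.

**Lemma 1.** *Let $G(P)=\mathbb E\,\phi(\hat Y_{1:M})$ and $L_r(P)=\mathbb E\log Z(\hat Y_{1:r})$. Both $G$ and $G-L_{n+1}$ are convex.*

Let $\beta=(n+1)\tau$, and let $\mathbf y^{i\leftarrow y}$ be the list $\mathbf y$ with its $i$th entry replaced by $y$. The score is
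$$
s(\mathbf y;y)=0.66-\frac1{10\beta}\Big[\phi(\mathbf y)+\sum_{i=1}^M\big\{\phi(\mathbf y^{i\leftarrow y})-\phi(\mathbf y)\big\}\Big]. \tag{3}
$$
It takes $O(MN)$ operations to evaluate. Since it is a bounded function of the draws, the perturbation gradient of Shen, Guo and Bach (2026, Lemma 4) applies to it.

### 3.2 Regret and sensitivity

**Proposition 2.** *The score (3) is proper and takes values in $[0,1]$. With the rule $\pi(P)=\mathbb E\,\rho_{\hat Y_{1:n}}$, for all $P$ and $Q$,*
$$R_\pi(P,Q)\le10\,D(P,Q)+\frac{41\log N}{\sqrt{M-2}}.$$

One such score handles about $e^{c_0\alpha\sqrt M}$ actions. For larger $N$, we divide the actions into groups of this size and average the scores of the groups.

**Theorem 1 (Attainable sensitivity).** *For every decision problem with $N$ actions, every $M\ge2$ and every $0<\alpha\le1$,*
$$\gamma_M(\alpha)\ge c_0\alpha^2\min\{1,e^{c_0\alpha\sqrt M}/N\}.$$

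Averaging with the normalized energy score makes the score strictly proper and loses at most a factor of two.

## 4 Limits of proper scores

We first state an inequality for convex polynomials and then apply it to several outcome types.

### 4.1 Convex polynomials

A law on $\{-1,+1\}^q$ is *centered* if all its coordinates have mean zero. An *$\alpha$-split* is a pair of laws $Q_+,Q_-$ whose average is centered and under which some coordinate has mean $2\alpha$ and $-2\alpha$, respectively.

**Theorem 2 (A nearly flat split).** *Let $q\ge3$, $M\ge1$, $0<\alpha\le1/4$ and $\lambda=\log(M\alpha^{-1}\log q)$. Let $G$ be a convex polynomial of degree at most $M+1$ on the laws on $\{-1,+1\}^q$, with values in $[0,1]$. Then some $\alpha$-split satisfies*
$$
\frac{G(Q_+)+G(Q_-)}2-G\Big(\frac{Q_++Q_-}2\Big)\le\frac{e^{C_0(\lambda+\alpha\sqrt{M\lambda})}}q. \tag{4}
$$

The proof trades bias for repetition. A few coordinates with mean $u$ can be hidden among many decoys with mean $u-\delta$, where $\delta$ is about $M^{-1/2}$. Replacing them by further decoys then barely changes $G$.

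We let each decoy copy a randomly chosen member of a small population of signs with mean $u-\delta$. By convexity, fixing these choices cannot decrease $G$ on average, and it leaves only a few distinct coordinates, each repeated many times. These can be hidden in turn. After about $\alpha\sqrt M$ rounds the law is centered, and a pigeonhole argument bounds the value of $G$.

The hiding step uses the second-moment method for sparse mixtures (Ingster, 1997). We control its error by symmetrization and Markov's polynomial inequality, in the manner of Ehlich and Zeller (1964) and Nisan and Szegedy (1994).

Theorem 2 also separates convex from unconstrained approximation. Fix $\alpha$ and consider the function $P\mapsto\max_j|\mathbb E_PZ_j|$ of the law of $q$ signs. Its Bernstein polynomial of degree $O(\log q)$ approximates it within $\alpha/2$. Any approximation this accurate has a gap of at least $\alpha$ on every $\alpha$-split. A convex one must therefore have degree $\Omega(\log^2q/\log\log q)$.

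### 4.2 Binary labels, co-occurrences and rankings

**Condition 1 ($q$ bets).** There is a map $\iota:\{-1,+1\}^q\to\mathcal Y$ such that:

1. each of the $2q$ functions $z\mapsto(1\pm z_j)/2$ equals $f_a\circ\iota$ for some action $a$;
2. every $f_a\circ\iota$ is bounded above by one of these functions.

**Theorem 3 (Limit on sensitivity).** *Suppose that Condition 1 holds, and let $q,M,\alpha,\lambda$ be as in Theorem 2. Then*
$$\gamma_M(\alpha)\le\frac{2\,e^{C_0(\lambda+\alpha\sqrt{M\lambda})}}q.$$

The label problem satisfies Condition 1 with $q=\lfloor k/2\rfloor$ and $\iota(z)=(z,-z)$, any remaining label being set to $-1$. Theorems 1 and 3 then give (1).

For a ranking of $k=2q$ items, let the decision be to name an item in the top half. Give the $j$th pair of items the positions $j$ and $q+j$, in the order set by $z_j$. Condition 1 holds, and so does (1).

For co-occurrence, let the decision be to name $r$ species that are all present, so that $N=\binom kr$. Fixing $r-1$ labels at $+1$ gives Condition 1 with $q=\lfloor(k-r+1)/2\rfloor$. For fixed $r$ and $\alpha$, a sensitivity bounded away from zero again requires $\Omega(\log^2k/\log\log k)$ draws and is attained with $O(\log^2k)$.

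## 5 Discussion

For the label problem at a fixed regret level, the results are the following.

1. The two-draw energy score is optimal up to a factor $k^{o(1)}$ among proper scores with $o(\log^2k/\log\log k)$ draws.
2. The best gain from $M$ draws is exponential in $\sqrt M$, up to logarithms in the exponent.
3. Exact propriety raises the number of draws that removes the factor $k$ from $O(\log k)$ to about $\log^2k$.

These results describe scaling. The constants in Section 3 are large, and we make no claim that (3) improves on the energy score with a few hundred labels.

Three questions remain open. The exponents in (1) differ by a factor $\sqrt\lambda$ and an additive term of order $\lambda$, and we do not know which side is closer to the truth. For co-occurrences of $r\ge2$ species and few draws, our bounds leave the sensitivity between orders $k^{-r}$ and $k^{-1+o(1)}$. Finally, $M$ is a fixed cap on the number of draws. A limit on the expected number is weaker, since an expensive score can be applied to a random fraction of the observations, and we have not determined the best trade-off in that setting.

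## Appendix A Proofs

### A.1 Proof of Proposition 1

Let $\mu=P-Q$ and $m=\int v\,d\mu(v)$. On the cube, $\|v-v'\|=\sqrt{2k}\,(1-\langle v,v'\rangle/k)^{1/2}$. In the series $-\sqrt{1-x}=-1+x/2+\cdots$, all nonconstant coefficients are positive. Powers of $\langle v,v'\rangle$ are positive semidefinite, so the normalized excess score satisfies
$$D(P,Q)=-\frac1{4\sqrt k}\iint\|v-v'\|\,d\mu\,d\mu\ge\frac{\|m\|^2}{4\sqrt2\,k}.$$
Choosing a most probable label under $P$ has regret at most $\max_{i\ne j}(|m_i|+|m_j|)/2\le\|m\|/\sqrt2$. A regret of at least $\alpha$ thus gives $D\ge\alpha^2/(2\sqrt2k)\ge\alpha^2/(3k)$. ∎

### A.2 Proof of Lemma 1

Fix $P$ and a signed measure $\mu$ of total mass zero. Primes on functions of $P$ denote derivatives along $P+t\mu$ at $t=0$, and $\mathbb E_r$ averages over a list $\mathbf y\sim P^{\otimes r}$.

For a kernel $A$, write $A[\mu]=\iint A\,d\mu\,d\mu$. Products and functions of kernels are entrywise, and $\preceq$ is the positive semidefinite order. By the Schur product theorem, $0\preceq A\preceq A'$ and $0\preceq B\preceq B'$ imply $0\preceq AB\preceq A'B'$.

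*Step 1: adding draws to a list.* Fix $\mathbf y$ and omit it from subscripts. Define
$$\bar f=\sum_a\rho(a)f_a,\qquad w_a=\frac{1+\tau f_a}{1+\tau\bar f},\qquad C=\sum_a\rho(a)\,(w_a-1)\otimes(w_a-1).$$
Then $C\succeq0$, $|C|\le\tau^2$ and $\sum_a\rho(a)\,w_a\otimes w_a=1+C$. Appending $v$ to the list multiplies $\rho(a)$ by $w_a(v)$. Appending $v,v'$ multiplies it by $w_a(v)w_a(v')/(1+C(v,v'))$. Moreover, $\log Z(\mathbf y,v,v')$ equals $\log(1+C(v,v'))$ plus terms that each depend on at most one of $v,v'$.

With $\zeta=1/(1+\tau\bar f)$, we have $C=\tau^2(\kappa-\bar f\otimes\bar f)(\zeta\otimes\zeta)$ and $\bar f\otimes\bar f\preceq\kappa$. Expanding $\zeta=\sum_{i\ge0}(-\tau\bar f)^i$ and applying Cauchy–Schwarz with weights $2^{-i}$ gives $\zeta\otimes\zeta\preceq2\sum_{i\ge0}(2\tau^2\bar f\otimes\bar f)^i$. Hence
$$C\preceq\frac{2\tau^2\kappa}{1-2\tau^2\kappa}. \tag{5}$$

For $\mathbf a=(a_1,\dots,a_j)$, let $\rho(\mathbf a)$, $f_{\mathbf a}$ and $w_{\mathbf a}$ be the products over its entries. Set
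$$V_j=\mathbb E_n\,\kappa^j[\mu]=\mathbb E_n\sum_{\mathbf a}\rho(\mathbf a)(\mu f_{\mathbf a})^2 .$$
Appending one or two draws multiplies each $\rho(a)$ by at least $(1+\tau)^{-2}\ge1/2$. Therefore
$$\mathbb E_{n-1}\,\kappa^j[\mu]\le2^jV_j,\qquad\mathbb E_{n-2}\,\kappa^j[\mu]\le2^jV_j. \tag{6}$$

*Step 2: the soft maxima.* For a kernel $A$ depending on the list, put
$$\mathcal E[A]=n(n-1)\,\mathbb E_{n-2}A[\mu]+n(n+1)\,\mathbb E_{n-1}A[\mu].$$
Step 1 gives $L_r''=r(r-1)\,\mathbb E_{r-2}\log(1+C)[\mu]$. Since $\log(1+C)\succeq C-\frac12\sum_{i\ge2}C^i$, for $b\in\{1,2\}$,
$$(L_n+bL_{n+1})''\ge\mathcal E[C]-\sum_{i\ge2}\mathcal E[C^i]. \tag{7}$$

*Step 3: the correction.* The last term of (2) has expectation $\frac18\sum_j8^{-j}U_j$, where $U_j(P)=\mathbb E_n\sum_{\mathbf a}\rho(\mathbf a)(Pf_{\mathbf a})^2$. Differentiating twice replaces $P$ by $\mu$ in an ordered pair of the $n+2$ draws, so
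$$
U_j''=2V_j+4n\,\mathbb E_{n-1}\sum_{\mathbf a}\rho(\mathbf a)(Pf_{\mathbf a})(\mu f_{\mathbf a})(\mu w_{\mathbf a})+n(n-1)\,\mathbb E_{n-2}\big(B_j(1+C)^{-j}\big)[\mu].
$$
Here $B_j=\sum_{\mathbf a}\rho(\mathbf a)(Pf_{\mathbf a})^2\,w_{\mathbf a}\otimes w_{\mathbf a}$ satisfies $0\preceq B_j\preceq(1+C)^j$.

Let $\Theta_j(x)=((1+x)/(1-x))^j-1$. Its power series has nonnegative coefficients, which dominate those of $(1+x)^j-1$. By (6) and the inequality $4n|xy|\le2^{-j}x^2+4\cdot2^jn^2y^2$, the middle term is at least
$$-V_j-4\cdot2^jn^2\,\mathbb E_{n-1}\Theta_j(C)[\mu].$$
For the last term, the binomial series gives
$$B_j(1+C)^{-j}\succeq-(1+C)^j\{(1-C)^{-j}-1\}\succeq-\Theta_j(C).$$
Thus $U_j''\ge V_j-4\cdot2^j\,\mathcal E[\Theta_j(C)]$.

The series $\frac12\sum_{j\ge1}4^{-j}\Theta_j(x)$ has no constant term and equals $1/3$ at $x=1/3$. Its coefficient of $x^i$ is therefore at most $3^{i-1}$, and
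$$\frac18\sum_{j\ge1}8^{-j}U_j''\ge\frac18\sum_{j\ge1}8^{-j}V_j-\sum_{i\ge1}3^{i-1}\mathcal E[C^i]. \tag{8}$$

*Step 4: combining the terms.* In the sum of (7) and (8), the terms $\mathcal E[C]$ cancel. The remaining negative terms total at most $\frac12\sum_{i\ge2}3^i\mathcal E[C^i]$. By (5) and the identity $\sum_{i\ge1}(3x/(1-x))^i=3x/(1-4x)$,
$$\sum_{i\ge2}3^iC^i\preceq\sum_{j\ge2}(8\tau^2\kappa)^j .$$
By (6), $\mathcal E[\kappa^j]\le2n^22^jV_j$. The second derivatives of $G$ and $G-L_{n+1}$ are consequently both at least
$$\sum_{j\ge2}8^{-j}V_j\Big\{\frac18-n^2(128\tau^2)^j\Big\}.$$
This is nonnegative, because $128\tau^2=0.32/n$ and $0.32^2<1/8$. ∎

### A.3 Proof of Proposition 2

*Step 1: range.* We have $\beta\ge1/10$ and $0\le\log Z(y_{1:r})\le r\tau$. The last term of (2) equals $\kappa/\{8(8-\kappa)\}$, which lies in $[0,1/56]$ and is $1/49$-Lipschitz in $\kappa\in[0,1]$. Hence $0\le\phi\le3.2\beta$.

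Replacing one entry of a list changes $\log Z$ by at most $\tau$. It multiplies each $\rho(a)$ by at least $1-2\tau$, so it changes $\kappa$ by at most $2\tau$. The sum in (3) is thus at most $3\beta+2\beta/49+2/56\le3.4\beta$ in absolute value. The bracket lies in $[-3.4\beta,6.6\beta]$, which gives $0\le s\le1$.

*Step 2: propriety.* The bracket has expectation $G(P)+\nabla G(P)(Q-P)$. Hence $10\beta D(P,Q)$ is the Bregman divergence $G(Q)-G(P)-\nabla G(P)(Q-P)$. By Lemma 1 it is nonnegative, and
$$10\beta D(P,Q)\ge L_{n+1}(Q)-L_{n+1}(P)-\nabla L_{n+1}(P)(Q-P).$$

*Step 3: regret.* We use $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$. Keeping only the best action in $Z$ gives
$$L_{n+1}(Q)\ge\beta\max_aQf_a-\beta\tau/2-\log N.$$
Jensen's inequality gives $L_{n+1}(P)\le\beta\max_aPf_a$. Also,
$$\nabla L_{n+1}(P)(Q-P)=(n+1)\,\mathbb E_n(Q-P)\log(1+\tau\bar f)\le\beta\sum_a\pi_a(P)(Q-P)f_a+\beta\tau/2 .$$
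Together these yield
$$R_\pi(P,Q)\le10D(P,Q)+R_\pi(P,P)+\tau+\beta^{-1}\log N.$$

Let $a^*$ maximize $Pf_a$ and put $\Delta_a=Pf_{a^*}-Pf_a$. Then
$$\pi_a(P)\le\Big(P\,\frac{1+\tau f_a}{1+\tau f_{a^*}}\Big)^n\le e^{-n\tau\Delta_a+n\tau^2}.$$
Taking logarithms and averaging under $\pi(P)$, whose entropy is at most $\log N$, gives $R_\pi(P,P)\le\tau+\log N/(n\tau)$. Finally, $2\tau+2\log N/(n\tau)\le41\log N/\sqrt n$. ∎

### A.4 Proof of Theorem 1

Let $\omega=\alpha/15$ and $x=\exp(\omega\sqrt{M-2}/41)$. It suffices to prove $\gamma_M(\alpha)\ge c_0\alpha^2\min\{1,x/N\}$.

If $x<4$, use the two-draw score $N^{-1}\sum_a(f_a(y_1)-f_a(y))(f_a(y_2)-f_a(y))$. Its excess value is $N^{-1}\sum_a(Pf_a-Qf_a)^2$, so it is proper and normalized. Maximizing $Pf_a$ gives sensitivity at least $\alpha^2/(2N)$, as in the proof of Proposition 1.

If $x\ge4$, let $m=\lfloor x\rfloor-1\ge x/2$, and divide the actions into $\lceil N/m\rceil$ groups of size at most $m$. For each group and each $t\in\omega\mathbb Z\cap[0,1]$, form a subproblem by adding an action with constant payoff $t$. There are at most $n_*=2\lceil N/m\rceil/\omega$ subproblems. We use the average of their scores (3).

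Suppose that its excess value is below $\omega/(10n_*)$. By Proposition 2, the rule of each subproblem, applied to $P$, has regret at most $\omega$ under $P$ and at most $2\omega$ under $Q$. Put $v=\max_aPf_a$.

We first show that $\max_aQf_a\le v+7\omega$. This is clear if $v+3\omega>1$. Otherwise take a grid point $t\in[v+2\omega,v+3\omega]$. For every group, the regret bound under $P$ forces the rule to choose the constant with probability at least $1/2$. The bound under $Q$ then gives $Qf_a\le t+4\omega$ throughout the group.

We next define a decision, depending only on $P$, whose payoff under $Q$ is at least $v-7\omega$. If $v<3\omega$, any action will do. Otherwise take a group attaining $v$ and a grid point $t\in[v-3\omega,v-2\omega]$. The rule of this subproblem chooses one of the original actions with probability at least $1/2$. Conditioned on that event, its payoff under $Q$ is at least $t-4\omega$.

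The regret is at most $14\omega<\alpha$. The sensitivity is therefore at least $\omega/(10n_*)\ge c_0\alpha^2\min\{1,x/N\}$. ∎

### A.5 Proof of Theorem 2

*Step 1: symmetrization.* Permutations and sign changes of the coordinates map $\alpha$-splits to $\alpha$-splits, up to the order of the pair. After averaging over them, we may assume that $G$ is invariant.

For a random sign vector $V$ of length at most $q$, let $\Phi(V)$ be the value of $G$ at the law of $V$ padded with independent fair signs. Then $\Phi(V)\le\Phi(V,V')$ for any jointly distributed $V'$ that fits. Indeed, multiplying the coordinates of $V'$ by independent fair signs produces padding, and convexity and invariance give the inequality.

Let $\Gamma(m)$ be the maximum of $\Phi$ over centered vectors of length $m$. Let $m_0$ maximize $\Gamma(m)-2m/q$ over $0\le m\le q$. Comparison with $m=0$ gives $m_0\le q/2$. Take a centered $V_0$ attaining $\Gamma(m_0)$, independent of all vectors below. Define
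$$\Psi(V)=\Phi(V_0,V)-\Phi(V_0)$$
if $V$ has length at most $q/2$, and $\Psi(V)=1$ otherwise. For every length, the following properties hold.

- **(a)** $\Psi$ takes values in $[0,1]$ and is a convex polynomial of degree at most $M'=M+1$ in the law of $V$.
- **(b)** $\Psi(V)\le\Psi(V')$ if $V$ is a subvector of $V'$, in any order.
- **(c)** $\Psi(V)\le2m/q$ if $V$ is centered and has length $m$.

Property (c) follows from the choice of $m_0$. If $V$ is a single sign with mean $2\alpha$, then $\Psi(V)$ is the left side of (4) for the split given by padding $(V_0,V)$ and $(V_0,-V)$. We bound this quantity.

By polarization, $\Psi(V)=\mathbb E\,\psi(V^1,\dots,V^{M'})$ for independent copies $V^i$ of $V$, where
$$\psi(v^1,\dots,v^{M'})=\frac1{M'!}\sum_{\emptyset\ne I\subseteq\{1,\dots,M'\}}(-1)^{M'-|I|}\,|I|^{M'}\,\Psi\Big(\frac1{|I|}\sum_{i\in I}\delta_{v^i}\Big).$$
In this formula $\Psi$ is evaluated at a law. It shows that $|\psi|\le(2e)^{M'}\le8^{M'}$, and that $\psi$ is unchanged when one permutation is applied to the coordinates of all its arguments.

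*Step 2: populations.* Fix an integer $T\ge1$, and set
$$\delta=2\alpha/T,\qquad d=3M'+\lceil\log_2q\rceil,\qquad n=\lceil8d^2/\delta^2\rceil,$$
$$\Lambda=8d^5,\qquad J=\Lambda^2n,\qquad K=\lceil4J^2e^{12M'\delta^2}\rceil .$$
Note that $8^{M'}2^{-d}\le1/q$. We will prove that a single sign $V$ with mean $2\alpha$ satisfies
$$\Psi(V)\le2n(23dK)^T/q. \tag{9}$$
We may assume $n\le q$, since otherwise (9) follows from (a).

A *child* of a vector is one of its coordinates, chosen uniformly and independently of everything else. Let $W_0^u$ consist of $n$ independent signs with mean $u$, and let $W_\ell^u$ consist of $n$ children of $W_{\ell-1}^u$. This is the Wright–Fisher chain. Every coordinate has mean $u$, and the averages $\bar W_\ell^u$ form a martingale. Applying Hoeffding's lemma to each generation gives, for $\ell\le d$,
$$\mathbb P(|\bar W_\ell^u-u|>\delta)\le2e^{-n\delta^2/(2(d+1))}\le2e^{-2d}. \tag{10}$$

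For an integer $w\ge1$, write $V^{\times w}$ for $V$ with each coordinate repeated $w$ times. Put $a_t(w)=\Psi((W_d^{t\delta})^{\times w})$. Fix $1\le t\le T$, let $A_\ell=W_\ell^{t\delta}$, and let $B=W_d^{(t-1)\delta}$ come from an independent chain. Define
$$b_\ell(w)=\Psi(A_\ell^{\times w},B^{\times Kw}).$$
By (b), $a_t(w)\le b_d(w)$.

Now fix $1\le\ell\le d$ and $w$. For $0\le j\le J$, let $X_j$ consist of $j$ children of $A_{\ell-1}$ followed by $K-j$ children of $B$. Set
$$F(j)=\Psi(X_j^{\times w},B^{\times Kw}).$$
The first $n$ coordinates of $X_n$ have the law of $A_\ell$ and are independent of $B$. Hence $b_\ell(w)\le F(n)$.

*Step 3: $F$ is close to a polynomial.* Express $F(j)$ through $\psi$, and condition on the $M'$ copies of $(A_{\ell-1},B)$. Let $\mathcal G$ be the event that all their $2M'$ averages lie within $\delta$ of their means. By (10), $\mathbb P(\mathcal G^c)\le4M'e^{-2d}\le2^{-d}$.

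Conditionally, the copies of $X_j$ form $K$ independent columns $x_1,\dots,x_K\in\{-1,+1\}^{M'}$. The first $j$ have a common product law $\nu_1$, and the others a common product law $\nu_0$. The function $\psi$ is symmetric in these columns.

The $\chi^2$ divergence of a sign with mean $u$ from one with mean $u'$ is $(u-u')^2/(1-u'^2)$. On $\mathcal G$, the means in each copy satisfy $|u-u'|\le3\delta$ and $|u'|\le1/2$. The function $r=d\nu_1/d\nu_0-1$ therefore has mean zero under $\nu_0$ and second moment $\chi^2\le e^{12M'\delta^2}$.

Let $\mathbb E_0$ denote expectation when all columns have law $\nu_0$, and put $e_i=\mathbb E_0[\psi\,r(x_1)\cdots r(x_i)]$. By symmetry, the conditional expectation of $\psi$ is
$$\mathbb E_0\Big[\psi\prod_{l\le j}(1+r(x_l))\Big]=\sum_{i\le j}\binom ji e_i .$$
The products of $r$ over distinct sets of columns are orthogonal, so Bessel's inequality gives $\binom Ki e_i^2\le8^{2M'}\chi^{2i}$. Since $\binom ji^2/\binom Ki\le(J^2/K)^i$, we obtain $\binom ji|e_i|\le8^{M'}2^{-i}$.

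Define $p(x)=\mathbb E[\mathbf 1_{\mathcal G}\sum_{i\le d}\binom xi e_i]$, a polynomial of degree at most $d$. The omitted terms and the event $\mathcal G^c$ each contribute at most $8^{M'}2^{-d}$. Hence
$$|F(j)-p(j)|\le2/q,\qquad j=0,\dots,J. \tag{11}$$

*Step 4: $F$ is nearly linear at the start.* Let $\|\cdot\|$ be the supremum norm on $[0,J]$, and let $p_*=\max_{j=0,\dots,J}|p(j)|$. Markov's inequality states that $\|p'\|\le2d^2\|p\|/J$ for every polynomial of degree at most $d$. Each point of $[0,J]$ is within $1/2$ of an integer, so $\|p\|\le p_*+d^2\|p\|/J$. It follows that $\|p\|\le2p_*$ and $\|p''\|\le8d^4p_*/J^2$.

Linear interpolation of $p$ between $0$ and $\Lambda n$ therefore has error at $n$ at most
$$\tfrac12\Lambda n^2\|p''\|\le\frac{4d^4p_*}{\Lambda^3}=\frac{p_*}{2d\Lambda^2}.$$
With (11) and $F(0)\ge0$, this gives
$$F(n)\le F(0)+\frac{F(\Lambda n)}\Lambda+\frac{\max_{j\le J}F(j)}{2d\Lambda^2}+\frac5q. \tag{12}$$

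*Step 5: fixing the parents.* By convexity, $F(j)$ is at most the average value of $\Psi$ obtained by fixing which coordinate each child in $X_j$ copies. For $j=0$, every resulting vector is a subvector of $B^{\times2Kw}$. Thus $F(0)\le a_{t-1}(2Kw)$.

For general $j$, suppose that each coordinate of $A_{\ell-1}$ has at most $m$ children, where $m\ge2$. The resulting vector is a subvector of $(A_{\ell-1}^{\times mw},B^{\times Kmw})$, so its value is at most $b_{\ell-1}(mw)$.

The number of children of a coordinate is binomial with mean $j/n$. We take $m=(1+1/d)\Lambda$, an integer, when $j=\Lambda n$, and $m=2\Lambda^2$ for arbitrary $j\le J$. In both cases Chernoff's bound shows that some coordinate has more than $m$ children with probability at most $ne^{-\Lambda/(3d^2)}\le ne^{-2d}\le1/q$. On that event we use $\Psi\le1$. Substitution in (12) yields
$$
b_\ell(w)\le a_{t-1}(2Kw)+\frac{b_{\ell-1}((1+1/d)\Lambda w)}\Lambda+\frac{b_{\ell-1}(2\Lambda^2w)}{2d\Lambda^2}+\frac6q. \tag{13}
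$$

*Step 6: induction.* We claim that $a_t(w)\le\theta_tw/q$ for all $w\ge1$, where $\theta_t=2n(23dK)^t$. For $t=0$ this is (c). Assume it for $t-1$, and define
$$\beta_0=1,\qquad\beta_\ell=2K\theta_{t-1}+6+(1+2/d)\beta_{\ell-1}.$$
Then $b_\ell(w)\le\beta_\ell w/q$ for all $w\ge2^{d-\ell}$. For $\ell=0$ this holds because $b_0\le1$ and $2^d\ge q$. For $\ell\ge1$ it follows from (13), where both arguments of $b_{\ell-1}$ are at least $2w$. Since
$$\beta_d\le e^2\{1+d(2K\theta_{t-1}+6)\}\le23dK\theta_{t-1}$$
and $a_t\le b_d$, the claim follows. A single sign with mean $2\alpha=T\delta$ is a subvector of $W_d^{T\delta}$, which proves (9).

*Step 7: number of rounds.* Take $T=\lceil\alpha\sqrt{M/\lambda}\rceil$, and note that $\lambda\ge1$. Then $M\delta^2\le4\lambda$ and $1/\delta\le\sqrt M+1/\alpha$. Each of $\log d$, $\log n$ and $\log K$ is at most a universal multiple of $\lambda$. The right side of (9) is therefore at most $q^{-1}e^{C_0\lambda T}$, and $\lambda T\le\lambda+\alpha\sqrt{M\lambda}$. This proves (4). ∎

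### A.6 Proof of Theorem 3

Take a normalized proper score, and let $H(Q)=S(Q,Q)$. This is a polynomial of degree at most $M+1$. It is concave, because it is the minimum over $P$ of the linear functions $S(P,\cdot)$. For any fixed $y_0$, propriety and normalization give
$$\sum_yQ(y)H(\delta_y)\le H(Q)\le S(\delta_{y_0},Q)\le1+\sum_yQ(y)H(\delta_y).$$
Hence $G(Q)=1+\sum_yQ(y)H(\delta_y)-H(Q)$ is a convex polynomial with values in $[0,1]$.

Apply Theorem 2 to $G$ composed with the pushforward by $\iota$. Let $Q_\pm$ be the images of the resulting split, and let $P=(Q_++Q_-)/2$. Condition 1 gives $\max_aQ_\pm f_a\ge1/2+\alpha$ and $Pf_a\le1/2$ for every $a$. For any rule $\pi$, the average of $R_\pi(P,Q_+)$ and $R_\pi(P,Q_-)$ is thus at least $\alpha$, so one of them is at least $\alpha$.

Both excess scores are nonnegative, and
$$D(P,Q_+)+D(P,Q_-)=G(Q_+)+G(Q_-)-2G(P).$$
Each is therefore at most twice the right side of (4), which proves the theorem. ∎
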